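\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}

\title{\bf Optimal Worst-Case Gradient Compression:\\ A Short and Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Machines in distributed and federated learning save bandwidth by sending approximate gradients. Albasyoni, Safaryan, Condat and Richt\'arik gave a formula, accurate to $\frac12\log\log d+\cO(1)$, for the worst-case number of bits needed to compress a $d$-dimensional vector with a prescribed relative error. Their argument imports two theorems on coverings of the sphere. One is the Coxeter--Few--Rogers simplex bound, whose spherical version is, to our knowledge, available in high dimensions only for very small caps. In this paper, we prove the formula from first principles, for every dimension $d\ge2$ and every distortion, with $4$ in place of $\cO(1)$. The new step is a short proof that any covering of the unit sphere of $\R^d$ by equal caps smaller than a hemisphere has density at least $d/e^2$. We expand a random unit vector in the centers of the caps, apply a one-variable inequality to each coefficient, and add up.
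\end{abstract}

\tableofcontents

\section{Introduction}

When a model is trained on many machines, sending gradients can cost more than computing them. The usual remedy is to replace a gradient $x\in\R^d$ by a {\em compressed} vector $\cC(x)$ with a short binary description. Convergence guarantees typically depend on $\cC$ through a distortion parameter $\alpha\in(0,1)$ such that $\E\|\cC(x)-x\|^2\le\alpha\|x\|^2$. One therefore wants to know $b^*(\alpha,d)$, the smallest worst-case message length compatible with distortion $\alpha$.

\subsection{Related Work}

Safaryan, Shulgin and Richt\'arik \cite{SSR} showed by a volume argument that distortion $\alpha$ costs about $\frac d2\log\frac1\alpha$ bits or more. (Throughout, $\log$ has base $2$ and $\ln$ has base $e$.) Albasyoni, Safaryan, Condat and Richt\'arik \cite[Theorem 5]{ASCR} refined this to
\begin{equation}\label{eq:formula}
b^*(\alpha,d)=-\log P(\alpha,d)+\log d+\tfrac12\log\log d+\delta,
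\qquad |\delta|\le\tfrac12\log\log d+\cO(1),
\end{equation}
where $P(\alpha,d)\eqdef\frac12 I_\alpha(\frac{d-1}{2},\frac12)$ and $I_\alpha$ is the regularized incomplete beta function. This is the main worst-case result of \cite{ASCR}, and it is the theorem we reprove. As observed there, it amounts to showing that the thinnest covering of the sphere by caps of angular radius $\arcsin\sqrt\alpha$ has density between $cd$ and $Cd\log d$, for absolute constants $c,C>0$.

The upper bound goes back to Rogers \cite{Rogers57,Rogers63}. It was extended and sharpened by B\"or\"oczky and Wintsche \cite{BW} and Dumer \cite{Dumer}, and Nasz\'odi \cite{Naszodi} gave a non-probabilistic proof.

The difficulty lies in the lower bound, for which \cite[Appendix C.3]{ASCR} distinguishes two cases. For $\alpha>1-\frac1d$, an induction shows that $d$ caps are needed, and a Gaussian limit shows that each has measure bounded away from zero. For smaller $\alpha$, the simplex bound of Coxeter, Few and Rogers \cite{CFR} is quoted through \cite{Dumer}. In Euclidean space, that bound is proved by comparing each Delaunay simplex with a regular one, and its order $d/e^{3/2}$ comes from the asymptotics of the solid angle of the regular simplex. Chen \cite{Chen} gave another Euclidean derivation, based on piecewise linear interpolation of $\|x\|^2$.

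On the sphere, less is available than this argument needs. The version recorded in \cite{Dumer} covers only $\sqrt\alpha\le\frac1{d-1}$. Jones and McPartlon \cite[Section 1.2]{JM} explain that the spherical simplex bound is a conjecture \cite[Conjecture 6.7.3]{Boroczky}, and that the method of \cite{CFR} reaches angular radius $1/\sqrt d$. For coverings by $N$ caps of measure at least $2^{-o(\sqrt d)}$, they obtain density at least $cd/\sqrt{\log(1+N/d)}$ with a multiplicative weights algorithm. We know of no earlier proof of a linear bound for all radii.

Our starting point, the Delaunay triangulation, is that of \cite{CFR}, and the use of piecewise linear functions on it is closest to \cite{Chen}. Barycentric coordinates on boundary simplices also appear in recent lower bounds for approximating the ball by polytopes \cite{GHK}.

\subsection{Contributions}

$\bullet$ {\bf One short argument for all radii.}
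We prove the density bound $d/e^2$ for all caps smaller than a hemisphere (Theorem \ref{thm:lower}). We work one vertex at a time instead of one simplex at a time. As a result, there is no extremal simplex, no solid angle, no asymptotic estimate and no case distinction in $\alpha$. The only analytic input is that a concave function lies below its tangent.

\medskip
$\bullet$ {\bf A complete proof with an explicit constant.}
We obtain \eqref{eq:formula} with $|\delta|\le\frac12\log\log d+4$ (Theorem \ref{thm:main}), without quoting any covering theorem or any lemma of \cite{ASCR}. The reduction to coverings (Lemma \ref{lem:reduction}) and the upper bound (Theorem \ref{thm:upper}) are known arguments, which we give in full.

\section{Compression Operators and Spherical Caps}\label{sec:operators}

From here on, $d\ge2$ and $\alpha\in(0,1)$. We keep the model and notation of \cite{ASCR}; in particular, $\sphere^d$ is the unit sphere of $\R^d$.

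\subsection{Encoders, decoders and minimal communication}

A compression operator has the form $\cC=D\circ E$. The encoder $E\colon\R^d\to\{0,1\}^*$ may be randomized, and the decoder $D\colon\{0,1\}^*\to\R^d$ is a fixed map. As in the worst-case analysis of \cite{ASCR}, the two sides share no random seed.

\begin{definition}[Contractive operators and minimal communication]
The class $\B(\alpha)$ consists of the operators with $\E\|\cC(x)-x\|^2\le\alpha\|x\|^2$ for all $x\in\R^d$. We set
$$
b^*(\alpha,d)\eqdef\min_{\cC\in\B(\alpha)}\ \max_{\|x\|=1}|E(x)|,
$$
where $|E(x)|$ is the length of the word, and the maximum also runs over the random choices of $E$.
\end{definition}

\subsection{Compression operators as coverings}

The {\em cap} with center $v\in\sphere^d$ and radius $\theta\in[0,\pi]$ is $\{x\in\sphere^d:\langle x,v\rangle\ge\cos\theta\}$. Its measure under the uniform distribution is
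$$
\Omega(\theta)\eqdef c_d\int_0^\theta\sin^{d-2}s\dd s,\qquad\text{with $c_d$ chosen so that }\Omega(\pi)=1 .
$$
For $\varphi=\arcsin\sqrt\alpha\in(0,\frac\pi2)$, the substitution $u=\sin^2s$ gives $\Omega(\varphi)=P(\alpha,d)$.

\begin{definition}[Covering number]
Let $N(\varphi)$ be the least number of caps of radius $\varphi$ that cover $\sphere^d$. The density of such a covering is $N(\varphi)\,\Omega(\varphi)$.
\end{definition}

\begin{lemma}\label{lem:reduction}
If $\varphi=\arcsin\sqrt\alpha$, then $\log N(\varphi)-1\le b^*(\alpha,d)\le\log N(\varphi)+2$.
\end{lemma}

\section{Worst-Case Analysis}\label{sec:wca}

We bound the density first from below and then from above, and then translate both bounds into bits. The remaining proofs are in the Appendix.

\subsection{Lower bound on covering density}

\begin{theorem}\label{thm:lower}
For every $\varphi\in(0,\frac\pi2)$, one has $N(\varphi)\,\Omega(\varphi)\ge d/e^2$.
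\end{theorem}

{\bf Idea of the proof.} Let $v_1,\dots,v_N$ be the centers of a covering and $t=\cos\varphi$. Their convex hull contains the ball of radius $t$. Hence a random unit vector can be written as $\sum_ja_jv_j$ with $a_j\ge0$, where $d$ of the coefficients are nonzero and their sum is at most $1/t$. Along any line parallel to $v_j$, the coefficient $a_j$ is first zero and then grows with slope one. So $a_j$ cannot be nonzero often without being large on average. Precisely, for some $\beta>0$ independent of $j$,
\begin{equation}\label{eq:key}
t\,d\;\E[a_j]\ \ge\ (1+\beta)\Prob(a_j>0)-\beta e^2\,\Omega(\varphi).
\end{equation}
Summing over $j$ gives $d\ge(1+\beta)d-\beta e^2N\Omega(\varphi)$, which is the theorem.

\begin{remark}
No bound valid for all radii can grow faster than $d$: the caps centered at the $2d$ signed coordinate vectors cover $\sphere^d$ when $\cos\varphi=1/\sqrt d$, with density less than $d$. Our constant $e^{-2}$ is smaller than the asymptotic constant $e^{-3/2}$ of \cite{CFR}. We do not prove the exact spherical simplex conjecture, and \eqref{eq:formula} does not need it.
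\end{remark}

\subsection{Upper bound on covering density}

\begin{theorem}\label{thm:upper}
For every $\varphi\in(0,\frac\pi2)$, one has $N(\varphi)\,\Omega(\varphi)\le4d\log d$.
\end{theorem}

The proof follows Rogers's method of placing caps at random and then filling the holes \cite{Rogers57}, in the form used in \cite[Section 2]{Dumer}. A crude choice of parameters is enough here.

\subsection{Bounds on minimal communication}

Take $\varphi=\arcsin\sqrt\alpha$ and insert Theorems \ref{thm:lower} and \ref{thm:upper} into Lemma \ref{lem:reduction}. Since $1+2\log e<4$, we get
\begin{equation}\label{eq:twosided}
\log\frac{d}{P(\alpha,d)}-4\ \le\ b^*(\alpha,d)\ \le\ \log\frac{d}{P(\alpha,d)}+\log\log d+4 .
\end{equation}
This proves the main result.

\begin{theorem}[Theorem 5 of \cite{ASCR}, with an explicit constant]\label{thm:main}
For all $d\ge2$ and $\alpha\in(0,1)$,
$$
b^*(\alpha,d)=-\log P(\alpha,d)+\log d+\tfrac12\log\log d+\delta,\qquad|\delta|\le\tfrac12\log\log d+4 .
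$$
\end{theorem}

\begin{remark}
The asymptotic tightness result \cite[Theorem 2]{ASCR} follows too. As $c_d\ge1/\pi$, we have $P(\alpha,d)\ge\frac1\pi\int_0^\varphi\cos s\,\sin^{d-2}s\dd s\ge\alpha^{d/2}/(\pi d)$. Thus \eqref{eq:twosided} gives $\alpha\,4^{b^*(\alpha,d)/d}\le(16\pi d^2\log d)^{2/d}$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ASCR}
Alyazeed Albasyoni, Mher Safaryan, Laurent Condat, and Peter Richt\'arik.
Optimal gradient compression for distributed and federated learning.
Preprint arXiv:2010.03246, 2020.

\bibitem{Boroczky}
K\'aroly B\"or\"oczky, Jr.
\emph{Finite Packing and Covering}.
Cambridge University Press, 2004.

\bibitem{BW}
K\'aroly B\"or\"oczky, Jr.\ and Gergely Wintsche.
Covering the sphere by equal spherical balls.
In \emph{Discrete and Computational Geometry: The Goodman--Pollack Festschrift}, pages 235--251. Springer, 2003.

\bibitem{Chen}
Long Chen.
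New analysis of the sphere covering problems and optimal polytope approximation of convex bodies.
\emph{Journal of Approximation Theory}, 133:134--145, 2005.

\bibitem{CFR}
H.~S.~M. Coxeter, L.~Few, and C.~A. Rogers.
Covering space with equal spheres.
\emph{Mathematika}, 6:147--157, 1959.

\bibitem{Dumer}
Ilya Dumer.
Covering spheres with spheres.
\emph{Discrete \& Computational Geometry}, 38:665--679, 2007.
We refer to the corrected version, arXiv:math/0606002.

\bibitem{GHK}
Yegor Gorodzha, Steven Hoehner, and Gil Kur.
Approximating the Euclidean ball by polytopes: Surprising rates in high dimensions.
Preprint arXiv:2610.34651, 2026.

\bibitem{JM}
Chris Jones and Matt McPartlon.
Spherical discrepancy minimization and algorithmic lower bounds for covering the sphere.
Preprint arXiv:1907.05515, 2019.

\bibitem{Naszodi}
M\'arton Nasz\'odi.
On some covering problems in geometry.
\emph{Proceedings of the American Mathematical Society}, 144:3555--3562, 2016.

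\bibitem{Rogers57}
C.~A. Rogers.
A note on coverings.
\emph{Mathematika}, 4:1--6, 1957.

\bibitem{Rogers63}
C.~A. Rogers.
Covering a sphere with spheres.
\emph{Mathematika}, 10:157--164, 1963.

\bibitem{SSR}
Mher Safaryan, Egor Shulgin, and Peter Richt\'arik.
Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor.
Preprint arXiv:2002.08958, 2020.

\end{thebibliography}

\appendix

\part*{Appendix}

Throughout the Appendix, $\varphi\in(0,\frac\pi2)$, $t\eqdef\cos\varphi>0$ and $P\eqdef\Omega(\varphi)$. We write $z_+=\max(z,0)$.

\section{Proofs for Section \ref{sec:operators}}

\subsection{Compression operators as coverings: Proof of Lemma \ref{lem:reduction}}

Here $t^2=1-\alpha$.

\medskip
{\bf From an operator to a covering.} Suppose that $\cC\in\B(\alpha)$ uses at most $b$ bits on unit vectors. The words of length at most $b$ decode to fewer than $2^{b+1}$ vectors. For each $x\in\sphere^d$ the mean squared error is at most $\alpha$, so one of these vectors $y$ satisfies $\|y-x\|^2\le\alpha$. Then $y\ne0$ and
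$$
2\langle x,y\rangle\ge t^2+\|y\|^2\ge2t\|y\| .
$$
Hence the caps of radius $\varphi$ centered at the points $y/\|y\|$ cover $\sphere^d$, and $N(\varphi)<2^{b+1}$.

\medskip
{\bf From a covering to an operator.} Fix a covering by $N=N(\varphi)$ caps with centers $v_j$. Encode a unit vector $x$ by the bit $0$ followed by an index $j$ with $\langle x,v_j\rangle\ge t$, and decode this word as $tv_j$. This takes $1+\lceil\log N\rceil\le\log N+2$ bits, and $\|x-tv_j\|^2\le1-t^2=\alpha$. Vectors off the sphere do not count towards $b^*$. Encode such an $x$ by the bit $1$ followed by a description of some $y\in\mathbb{Q}^d$ with $\|y-x\|^2\le\alpha\|x\|^2$, and decode it as $y$.\footnote{With the floating point convention of \cite{ASCR}, one sends instead the index of $x/\|x\|$ and $31$ bits for $\|x\|$. This changes only the additive constant.} \qed

\section{Proofs for Section \ref{sec:wca}}

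\subsection{Lower bound on covering density: Proof of Theorem \ref{thm:lower}}

Every covering has density at least $1>2/e^2$, so we may assume $d\ge3$. We begin with the one-variable form of \eqref{eq:key}. For $\rho\in(0,\pi)$, let
$$
A(\rho)\eqdef\int_0^\rho(\cos\theta-\cot\rho\,\sin\theta)\,\Omega'(\theta)\dd\theta .
$$

\begin{lemma}\label{lem:onevariable}
There is $\beta>0$, depending only on $d$ and $\varphi$, such that for all $\rho\in(0,\pi)$,
$$
t\,d\,A(\rho)\ge(1+\beta)\,\Omega(\rho)-\beta e^2P .
$$
\end{lemma}

\begin{proof}
We bound $A'$ from below and integrate. Consider the mean of $\cos\theta$ over a cap of radius $\rho$,
$$
m(\rho)\eqdef\frac1{\Omega(\rho)}\int_0^\rho\cos\theta\;\Omega'(\theta)\dd\theta=\frac{\Omega'(\rho)\sin\rho}{(d-1)\,\Omega(\rho)}>0 .
$$
Since $\cos\theta\le m(\theta)$, we have $(\Omega(\theta)\sin\theta)'\le\frac d{d-1}\,\Omega'(\theta)\sin\theta$. Therefore
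\begin{equation}\label{eq:derivative}
A'(\rho)=\frac1{\sin^2\rho}\int_0^\rho\Omega'(\theta)\sin\theta\dd\theta\ \ge\ \frac{d-1}{d}\,\frac{\Omega(\rho)}{\sin\rho}=\frac{\Omega'(\rho)}{d\,m(\rho)} .
\end{equation}

Next, $G(z)\eqdef\Omega(\arccos z)$ equals $\int_z^1f$, where $f(z)=c_d(1-z^2)^{(d-3)/2}$ on $(-1,1)$ and $f=0$ elsewhere. As $f$ is log-concave, the ratio $G(z)/f(z)=\int_0^\infty\frac{f(z+s)}{f(z)}\dd s$ is nonincreasing on $(-1,1)$. This gives the standard fact that $\ln G$ is concave. So $\ln G$ lies below its tangent at $t$. With $\beta\eqdef P/(tf(t))$, this reads
$$
\beta\ln\frac{\Omega(\theta)}{P}\le1-\frac{\cos\theta}{t},\qquad\theta\in(0,\pi).
$$
Average this over the cap of radius $\rho$, using $\int_0^u\ln\frac sc\dd s=u\ln\frac u{ec}$. Since $1-y\le\frac1y-1$ for $y>0$, we get
$$
\beta\ln\frac{\Omega(\rho)}{eP}\le1-\frac{m(\rho)}t\le\frac t{m(\rho)}-1 .
$$
By \eqref{eq:derivative}, it follows that $t\,d\,A'\ge\big(1+\beta\ln\frac\Omega{eP}\big)\,\Omega'$. Also $A(0^+)=0$, because $0\le A\le\Omega$ on $(0,\frac\pi2)$. Integrating with the same formula, and then using $\ln y\ge1-\frac1y$, we obtain
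\[
t\,d\,A\ \ge\ \Omega+\beta\,\Omega\ln\frac{\Omega}{e^2P}\ \ge\ \Omega+\beta\,(\Omega-e^2P). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $v_1,\dots,v_N$ be the centers of a covering by caps of radius $\varphi$. We may assume that they are distinct and that no $d+1$ of them lie in an affine hyperplane. Indeed, for any $\varphi'\in(\varphi,\frac\pi2)$, a small generic perturbation of the centers gives such a covering with radius $\varphi'$, and the claimed bound passes to the limit $\varphi'\downarrow\varphi$.

\medskip
{\bf The coefficients.} The polytope $Q=\operatorname{conv}\{v_1,\dots,v_N\}$ contains the ball of radius $t$ about the origin, since $\max_j\langle u,v_j\rangle\ge t$ for every unit vector $u$. Its proper faces are simplices, and every $v_j$ is a vertex. The ray through a nonzero $x$ meets $\partial Q$ in one point $y$. Scaling the barycentric coordinates of $y$ gives the unique representation
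\begin{equation}\label{eq:representation}
x=\sum_{j=1}^Na_j(x)\,v_j,\qquad a_j(x)\ge0,\qquad\{v_j:a_j(x)>0\}\text{ is the vertex set of a proper face of }Q .
\end{equation}
Each $a_j$ is linear on the cone over each facet, so it is continuous and positively homogeneous. Moreover, $a_j(v_j)=1$ and $\sum_ja_j(x)=\|x\|/\|y\|\le\|x\|/t$.

Let $X$ be uniform on $\sphere^d$. Almost surely its ray meets the relative interior of a facet, and then exactly $d$ coefficients are positive. Hence
\begin{equation}\label{eq:sums}
\sum_{j=1}^N\E[a_j(X)]\le\frac1t,\qquad\qquad\sum_{j=1}^N\Prob(a_j(X)>0)=d .
\end{equation}

{\bf One coefficient along a line.} Fix $j$ and a unit vector $w\perp v_j$, and put $g(z)=a_j(w+zv_j)$ for $z\in\R$. Then
\begin{equation}\label{eq:slope}
g(z+s)=g(z)+s\qquad\text{whenever }g(z)>0\text{ and }s\ge-g(z).
\end{equation}
Indeed, adding $s$ to the $j$-th coefficient keeps it nonnegative and either preserves the support or removes $v_j$ from it. The result is again of the form \eqref{eq:representation}, and that form is unique.

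For large $z_0$ we have $g(z_0)=z_0\,a_j(v_j+w/z_0)>0$. Put $\kappa=z_0-g(z_0)$. By \eqref{eq:slope}, $g(z)=z-\kappa$ for all $z\ge\kappa$. If $g$ were positive at some $z<\kappa$, then \eqref{eq:slope} would give $g(\kappa)>0$, which is false. Thus $g(z)=(z-\kappa)_+$. Write $\kappa=\cot\rho$ with $\rho=\rho_j(w)\in(0,\pi)$. By homogeneity,
\begin{equation}\label{eq:profile}
a_j(\cos\theta\,v_j+\sin\theta\,w)=(\cos\theta-\cot\rho\,\sin\theta)_+,\qquad\theta\in(0,\pi),
\end{equation}
and this is positive exactly when $\theta<\rho$.

\medskip
{\bf Summation.} Write $X=\cos\Theta\,v_j+\sin\Theta\,W$, where $W$ is a uniform unit vector orthogonal to $v_j$, and $\Theta$ is independent of $W$ with distribution function $\Omega$. By \eqref{eq:profile},
$$
\E[a_j(X)\mid W]=A(\rho_j(W)),\qquad\Prob(a_j(X)>0\mid W)=\Omega(\rho_j(W)).
$$
Applying Lemma \ref{lem:onevariable} and averaging over $W$ proves \eqref{eq:key}. Summing over $j$ and using \eqref{eq:sums}, we get
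$$
d\ \ge\ (1+\beta)\,d-\beta e^2NP .
$$
Since $\beta>0$, this means $NP\ge d/e^2$.
\end{proof}

\subsection{Upper bound on covering density: Proof of Theorem \ref{thm:upper}}

For $\lambda\in[0,1]$, concavity gives $\sin\lambda s\ge\lambda\sin s$ on $[0,\pi]$, and hence $\Omega(\lambda\varphi)\ge\lambda^{d-1}P$. With $\eta=\varphi/d$, we obtain
$$
\Omega(\eta/2)\ge(2d)^{1-d}P,\qquad\Omega(\varphi-\eta)\ge(1-1/d)^{d-1}P\ge P/e .
$$
Let $Y\subset\sphere^d$ be a maximal set with pairwise angles greater than $\eta$. The caps of radius $\eta/2$ around its points are disjoint, so $|Y|\le(2d)^{d-1}/P$. By maximality, every unit vector is within angle $\eta$ of $Y$.

Draw $n=\lceil e(d-1)\ln(2d)/P\rceil$ independent uniform centers. Call a point of $Y$ {\em missed} if its angle with each of them exceeds $\varphi-\eta$. The expected number of missed points is at most $|Y|\exp(-nP/e)\le1/P$. Fix an outcome with at most $1/P$ missed points, and add these points as centers. Now every point of $Y$ is within $\varphi-\eta$ of a center, so the caps of radius $\varphi$ cover $\sphere^d$. Using $P<\frac12$ and $2d\le d^2$, we conclude that
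$$
N(\varphi)\,P\le nP+1\le e(d-1)\ln(2d)+\tfrac32\le e\,d\ln(2d)\le(2e\ln2)\,d\log d\le4d\log d .
$$
This proves Theorem \ref{thm:upper}. \qed

\end{document}
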